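# The Lovász number is global: a near-linear lower bound for graphlet kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lovász ϑ kernel was designed to capture properties of a graph that its small subgraphs miss. This paper asks how large the subgraphs must be before they stop missing them. We construct pairs of $n$-node graphs that contain every graph on at most $n^{1-o(1)}$ nodes equally often, and whose Lovász numbers differ by an unbounded factor. The exponent is optimal, and the classical argument from graphs of high girth reaches only $O(\log n)$ nodes. Our pairs also have identical features under the random walk, shortest-path and Weisfeiler–Lehman subtree kernels, and under the SVM-ϑ kernel with minimum-norm weights. The linear Lovász ϑ kernel separates them with a margin proportional to the radius of the data. The proof uses recursive secret sharing to build parity equations that a semidefinite program refutes robustly, although every contradiction among them has nearly linear size.

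## 1. Introduction

Many graph kernels describe a graph by counting its substructures. Johansson et al. (2014) argued that such counts overlook global structure. They proposed a kernel built on the Lovász number $\vartheta$, together with a faster substitute called SVM-ϑ. They also observed that it was unknown whether existing kernels capture global properties even approximately, and they sought theoretical grounds for choosing one kernel over another.

Their margin bound for planted cliques shows that the Lovász ϑ kernel succeeds on one task, but not that counting fails. This leaves a basic question about their approach. *Could the Lovász number itself be approximated from subgraph counts?*

Counts of large subgraphs are very informative. Subgraphs on $3\log_2 n$ nodes determine almost every graph (Farhadian, 2018). In every graph, closed walks of logarithmic length give the largest eigenvalue to any fixed relative accuracy. Since $\vartheta$ is an optimized eigenvalue, one might expect logarithmic size to suffice for it too. We show that nearly linear size is needed in the worst case.

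**Main contributions** For every fixed $0<\varepsilon\le 1/2$ and all large $n$, we give two $n$-node graphs with the same counts of all subgraphs on at most $n^{1-\varepsilon}$ nodes, whose Lovász numbers differ by a factor $\Omega(\varepsilon\log\log n)$. The factor stays unbounded when $\varepsilon$ tends to zero slowly, see Section 3. The counts agree exactly, so the result applies to every function of them, whatever its computational cost.

The same pairs defeat the other standard kernels listed in Section 2, including SVM-ϑ. They lie in two classes that the linear Lovász ϑ kernel separates with constant relative margin, see Section 5.

For linear classifiers we also obtain a polynomial gap, at a smaller subgraph size. For every $\varepsilon>0$ there is $\delta>0$ such that, for infinitely many $n$, counts of subgraphs on $n^\delta$ nodes do not linearly separate $\vartheta\ge n^{1-\varepsilon}$ from $\vartheta\le n^{\varepsilon}$.

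## 2. Graph kernels

This section recalls the kernels that we compare and the closest earlier results. Graphs are simple and unlabeled, and logarithms are to base two.

The *$k$-deck* of a graph is the multiset of isomorphism types of its induced subgraphs on $k$ nodes. It is the feature vector of the graphlet kernel (Shervashidze et al., 2009), and it determines the counts of all smaller subgraphs linearly. The random walk kernel depends on the number of walks of each length (Gärtner et al., 2003). The shortest-path kernel depends on the number of pairs at each distance (Borgwardt & Kriegel, 2005). The Weisfeiler–Lehman subtree kernel depends on the histograms produced by colour refinement (Shervashidze et al., 2011).

The SVM-ϑ kernel (Johansson et al., 2014; Jethava et al., 2013) depends on the multiset of entries of a maximizer of

$$\max_{\boldsymbol\alpha\ge0}\ 2\cdot\mathbf 1^\top\boldsymbol\alpha-\boldsymbol\alpha^\top(I+A/\rho)\boldsymbol\alpha, \tag{1}$$

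where $A$ is the adjacency matrix and $\rho\ge-\lambda_{\min}(A)$. We use the maximizer of minimum norm and call its entries the *SVM-ϑ weights*. It is the only maximizer when $\rho>-\lambda_{\min}(A)$.

Kriege et al. (2018) showed that several standard kernels, including graphlet kernels of fixed size, miss properties such as connectivity. Sason (2026) constructed cospectral graphs with distinct Lovász numbers. Nýdl (1992) found non-isomorphic graphs with equal decks of linear size. Our concern is a large *ratio* of Lovász numbers. A small difference is easy to arrange: for odd $j$, the cycle $C_{2j}$ and two copies of $C_j$ have the same $(j-1)$-deck, and their ratio is $1+\Theta(j^{-2})$.

For a large constant ratio, the best earlier bound that we know is the following folklore one. Take a non-bipartite $d$-regular Ramanujan graph of logarithmic girth (Lubotzky et al., 1988). Its bipartite double cover and two disjoint copies of it have equal decks below the girth. Their Lovász numbers are $n/2$ and at most $2n/\sqrt d$. This gives $k=\Theta(\log n)$.

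For NP-hard parameters, gaps at linear $k$ are known from constructions based on parity equations (Cai et al., 1992; O'Donnell et al., 2014; Atserias & Dawar, 2019). Those pairs are equivalent under Weisfeiler–Lehman refinement of high dimension. Bounded dimension already determines the values of semidefinite programs such as $\vartheta$ (Atserias & Fijalkow, 2023), so they give no gap here. We also use parity equations, but we need a contradiction that is hidden from subgraphs and still visible to $\vartheta$.

## 3. Orthonormal labellings and subgraph counts

Here we state the main theorem and reduce it to a statement about equations over $\mathbb F_2$. We use the maximization form of the Lovász number.

**Definition 1** (Lovász, 1979, Theorem 5)**.** *For $G=(V,E)$,*

$$\vartheta(G)=\max\sum_{i\in V}\langle\mathbf c,\mathbf x_i\rangle^2, \tag{2}$$

*where the maximum is over unit vectors $\mathbf c$ and $\mathbf x_i$ with $\mathbf x_i\perp\mathbf x_j$ for all $(i,j)\in E$.*

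The number $\vartheta(G)$ is at least the independence number $\alpha(G)$, and at most the number of cliques needed to cover $V$. The Lovász number of a join of graphs is the largest of their Lovász numbers (Knuth, 1994).

**Lemma 1.** *If two $n$-node graphs $G,H$ have the same $k$-deck, where $k\le n$, then $\vartheta(G)\le\lceil n/k\rceil\,\vartheta(H)$.*

*Proof.* Cover $G$ by $\lceil n/k\rceil$ sets $B$ of size $k$. By (2), $\vartheta(G)$ is at most the sum of the numbers $\vartheta(G[B])$. Each $G[B]$ is also an induced subgraph of $H$. ∎

Thus linear size suffices for a constant-factor approximation. Our main result shows that it is almost necessary.

**Theorem 1.** *There are absolute constants $C$ and $k_0$ with the following property. Let $k\ge k_0$ and $n$ be integers, let $R\ge1$, and suppose that*

$$\log n\ \ge\ \Big(1+C\,\frac{R+\log\log\log k}{\log\log k}\Big)\log k .$$

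*Then there are connected graphs $G$ and $H$ on $n$ nodes such that*

*(a) $G$ and $H$ have the same $k$-deck;*

*(b) $\alpha(G)=\vartheta(G)\ge R\,\vartheta(H)$;*

*(c) $G$ and $H$ have the same adjacency spectrum, walk counts, distance counts and colour refinement histograms, and the same SVM-ϑ weights for every admissible $\rho$.*

For fixed $0<\varepsilon\le1/2$ and large $n$, we may take $k=\lfloor n^{1-\varepsilon}\rfloor$ and $R=\varepsilon\log\log k/(2C)$. The same choice works for $\varepsilon=(\log\log n)^{-1/2}$, and then $k=n^{1-o(1)}$ and $R\to\infty$.

### 3.1. Parity systems

A *parity system* is a list of equations over $\mathbb F_2$, possibly with repetitions. Each equation has the form $y+y'+y''=b$ or $y+y'=0$, with distinct variables. We require that two different equations share at most one variable.

A *strategy* consists of a unit vector $\mathbf c$ in a Euclidean space and, for each variable $y$, a symmetric matrix $X_y$ with $X_y^2=I$. The matrices need not commute. A vector $\mathbf x$ *satisfies* an equation $e$ if some solution $a$ of $e$ has $X_y\mathbf x=(-1)^{a(y)}\mathbf x$ for all variables $y$ of $e$. Let $P_e$ be the orthogonal projection onto the span of the vectors satisfying $e$. The *defect* of $e$ is

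$$\delta(e)=\|(I-P_e)\mathbf c\|^2 .$$

**Definition 2** (Gap)**.** *A parity system has gap $\gamma$ if, for every strategy, the average defect over the list is at least $\gamma$. Equivalently, $\mathbb E_e(I-P_e)\succeq\gamma I$ for every choice of the matrices $X_y$.*

**Theorem 2.** *For every sufficiently large $k$ there is a parity system in which any $k$ equations have a common solution, whose length $m$ and gap $\gamma$ satisfy*

$$m\le k^{1+O(\log\log\log k/\log\log k)},\qquad \gamma=\Omega\Big(\frac{\log\log k}{\log k}\Big).$$

The proof is in Section 4. The graphs below will have $m\,2^{O(R/\gamma)}$ nodes, so it is essential that $1/\gamma=o(\log k)$.

We use one standard fact about expanders. For every finite set and every $0<\lambda\le1/2$, there is a regular multigraph on that set, with loops allowed and degree $\lambda^{-O(1)}$, whose random walk matrix has norm at most $\lambda$ on functions of mean zero. Powers of constant-degree expanders have this property (Hoory et al., 2006; Dinur, 2007). We call such a multigraph a *$\lambda$-expander*. Let $\sigma_1,\sigma_2,\dots$ be a random walk on it with uniform start. For vector-valued functions $F,F'$, applying the norm bound in each coordinate and then Cauchy–Schwarz gives

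$$\big|\mathbb E\langle F(\sigma_i),F'(\sigma_j)\rangle-\langle\mathbb EF,\mathbb EF'\rangle\big|\le\lambda^{|i-j|}\sqrt{\mathbb E\|F\|^2\;\mathbb E\|F'\|^2}. \tag{3}$$

### 3.2. From parity systems to graphs

We combine the conflict graph of Feige et al. (1996) with the product along expander walks of Alon et al. (1995). The main point is to bound $\vartheta$, rather than $\alpha$, for this product.

Fix a parity system of length $m$, a $\tfrac12$-expander on the positions of its list, and an integer $t\ge1$. Let $N=m\,2^{O(t)}$ be the number of walks $Q=(e_1,\dots,e_t)$, counted with multiplicity.

The nodes of $H$ are the pairs $(Q,a)$, where $a=(a_1,\dots,a_t)$ and each $a_i$ is a solution of $e_i$. Two nodes $(Q,a)$ and $(Q',a')$ are adjacent if, for some $i$, the assignments $a_i$ and $a'_i$ disagree on a common variable. The nodes with a given $Q$ form a clique of size at most $4^t$, which we call its *fibre*. Define $G$ in the same way after replacing every right-hand side by zero. Corresponding fibres have equal sizes.

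**Lemma 2.** *If any $k$ equations have a common solution, then $G$ and $H$ have the same $j$-deck for all $j\le k$.*

*Proof.* Fix a set of at most $k$ walks. For each $i$, choose an assignment $a_i^*$ satisfying the $i$-th equation of all these walks. Adding $a_i^*$ to $a_i$, for every $i$, maps their fibres in $G$ bijectively to their fibres in $H$. It preserves agreement and disagreement, so it is an isomorphism between the unions of these fibres. Now group the $j$-sets of nodes by the exact set of fibres that they meet. ∎

**Lemma 3.** *We have $\alpha(G)=\vartheta(G)=N$. If the system has gap $\gamma>0$, then $\vartheta(H)\le 3N/(\gamma t)$.*

*Proof.* The $N$ fibres cover $G$, and the $N$ nodes $(Q,0)$ are independent. This proves the first claim.

Let $\mathbf c$ and $\mathbf x_{Q,a}$ attain (2) for $H$. For each position $i$ and variable $y$, let $X^{(i)}_y$ act as $-1$ on the span of the vectors $\mathbf x_{Q,a}$ with $a_i(y)=1$, and as $+1$ on the orthogonal complement. Every $\mathbf x_{Q,a}$ with $a_i(y)=0$ lies in that complement. Hence $\mathbf x_{Q,a}$ satisfies $e_i$ with respect to the matrices $X^{(i)}_y$. Write $P^{(i)}_e$ for the associated projections, and put

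$$S_Q=\sum_{i=1}^t\big(I-P^{(i)}_{e_i}\big),\qquad S=\mathbb E_Q\,S_Q\succeq\gamma t\,I .$$

Let $\Pi_Q$ be the projection onto the span of the vectors in the fibre of $Q$. Then $S_Q\Pi_Q=0$, and so $\Pi_QS_Q=0$. The vectors in a fibre are orthonormal, so $\vartheta(H)=N\,\mathbb E_Q\|\Pi_Q\mathbf c\|^2$.

Set $\mathbf d=S^{-1}\mathbf c$. Then $\Pi_Q\mathbf c=\Pi_Q(S-S_Q)\mathbf d$. With $s_i^2=\mathbb E_e\|(I-P_e^{(i)})\mathbf d\|^2$, inequality (3) gives

$$\mathbb E_Q\|\Pi_Q\mathbf c\|^2\le\mathbb E_Q\|(S_Q-S)\mathbf d\|^2\le\sum_{i,j}2^{-|i-j|}s_is_j\le3\sum_i s_i^2 .$$

Finally, $\sum_i s_i^2=\langle\mathbf d,S\mathbf d\rangle=\langle\mathbf c,S^{-1}\mathbf c\rangle\le1/(\gamma t)$. ∎

A node is *universal* if it is adjacent to all other nodes.

**Lemma 4.** *After the same positive number of universal nodes is added to each, $G$ and $H$ satisfy (c) of Theorem 1.*

*Proof.* The real functions on the solutions of an equation $e$ have an orthogonal basis consisting of the constant $\mathbf 1$ and the functions $\psi_y(a)=(-1)^{a(y)}$, for $y$ in $e$. For an equation $y+y'=0$ we have $\psi_y=\psi_{y'}$, and we list this function once.

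Let $M_{e,e'}$ be the 0/1 matrix recording which solutions of $e$ and $e'$ agree. There are three cases:

- $M_{e,e'}=I$ if $e$ and $e'$ are the same equation;
- $M_{e,e'}=\mathbf 1\mathbf 1^\top$ if they share no variable;
- $M_{e,e'}=\frac12(\mathbf 1\mathbf 1^\top+\psi_y\psi_y^\top)$ if they share exactly the variable $y$.

In each case the row sums are constant. Neither the row sums nor the entries in the normalized bases depend on the right-hand sides.

The $(Q,Q')$ block of the adjacency matrix is $\mathbf 1\mathbf 1^\top-\bigotimes_iM_{e_i,e_i'}$. Treat each universal node as a fibre of its own. In the product bases, the adjacency matrices of $G$ and $H$ coincide, so their spectra agree.

Moreover, the number of neighbours that a node of one fibre has in another depends only on the two fibres, and is the same in both graphs. By induction, so are the colour of a node in each round and the number of walks of each length that start from it: each depends only on the node's fibre and agrees between the graphs. Both graphs have diameter at most two and equally many edges, so their distance counts agree.

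Lastly, averaging over fibres is an orthogonal projection that commutes with $A$ and preserves non-negativity. Since $I+A/\rho\succeq0$, it cannot decrease the objective in (1). The maximizer of minimum norm is therefore constant on fibres. On such vectors, problem (1) is the same for both graphs. ∎

*Proof of Theorem 1.* Apply the construction to the system of Theorem 2, with $t=\lceil3R/\gamma\rceil$. The number of nodes is at most $N4^t=m\,2^{O(R\log k/\log\log k)}$. This is less than $n$ if $C$ is large enough. Add universal nodes to reach $n$. Doing so preserves the equality of decks and changes neither $\alpha$ nor $\vartheta$. Lemmas 2, 3 and 4 give (a), (b) and (c). ∎

## 4. A parity system from secret sharing

This section proves Theorem 2. We split a secret into shares, split the shares again, and continue down a tree. The equations assert that the secret is nonzero and that all final shares are zero. A small set of shares reveals nothing about the secret, so a small set of equations is consistent.

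To obtain the gap, we follow a nonzero value down the tree. Making every step highly reliable would require too many shares. Instead, we follow several independent paths through a block of less reliable steps and then recombine their values. Before recombining, we replace the independent paths by an expander walk, which keeps the tree small. Inequality (3) justifies this replacement for every strategy.

The sharing scheme is that of Shamir (1979), and following a false value through random evaluations comes from the sum-check protocol (Lund et al., 1992). We use the linearity test of Blum et al. (1993), with a vector form of the Fourier analysis of Bellare et al. (1996). The expander step follows Impagliazzo et al. (1994); see also Ta-Shma (2017) for sums along walks. Proof systems that remain sound against a convex relaxation were studied by Kalai et al. (2014).

### 4.1. Tests and pins

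Given a strategy, write $\mathbf v_y=X_y\mathbf c$ and $f(y)=\langle\mathbf c,\mathbf v_y\rangle$. The $\mathbf v_y$ are unit vectors, so $|f|\le1$.

**Lemma 5.** *If $e$ is $y+y'+y''=b$, then $|\langle\mathbf v_y,\mathbf v_{y'}\rangle-(-1)^bf(y'')|\le2\delta(e)$. If $e$ is $y+y'=0$, then $\|\mathbf v_y-\mathbf v_{y'}\|^2\le4\delta(e)$.*

*Proof.* Let $T=X_yX_{y'}-(-1)^bX_{y''}$ in the first case and $T=X_yX_{y'}-I$ in the second. Both $T$ and $T^\top$ vanish on every vector satisfying $e$. Hence $T=(I-P_e)T(I-P_e)$. Since $\|T\|\le2$, we get $|\langle\mathbf c,T\mathbf c\rangle|\le2\delta(e)$, which gives both claims. ∎

Let $U$ be a finite vector space over $\mathbb F_2$, with a variable $y_a$ for each nonzero $a\in U$. We abbreviate $\mathbf v_{y_a}$ and $f(y_a)$ to $\mathbf v_a$ and $f(a)$, and we set $\mathbf v_0=\mathbf c$ and $f(0)=1$. Variables that occur in no equation receive the identity matrix.

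The *test* of a pair $(a,b)$ is the equation $y_a+y_b+y_{a+b}=0$. Its *error* is

$$\operatorname{err}(a,b)=|\langle\mathbf v_a,\mathbf v_b\rangle-f(a+b)|,$$

which is at most twice its defect. If one of $a$, $b$, $a+b$ is zero, then the error is zero automatically and the test contributes no equation. Two different test equations share at most one variable, because two of the three vectors determine the third.

To *pin* a nonzero vector $a$ to a bit $b$, we take three new variables and add the equations

$$y_a+p_1+p_3=b,\qquad p_1+p_2=0,\qquad p_2+p_3=0 .$$

This respects the rule on shared variables. Let $\delta_1,\delta_2,\delta_3$ be the three defects. Since $1-\langle\mathbf v_{p_1},\mathbf v_{p_3}\rangle\le\|\mathbf v_{p_1}-\mathbf v_{p_2}\|^2+\|\mathbf v_{p_2}-\mathbf v_{p_3}\|^2$, Lemma 5 gives

$$(-1)^bf(a)\ge1-4(\delta_1+\delta_2+\delta_3). \tag{4}$$

For a subspace $W$, let $f(W)$ be the average of $f$ over $W$. The next lemma shows that $f(W)$ behaves like the probability that a random linear functional vanishes on $W$.

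**Lemma 6.** *Let $W,W'$ be random $\mathbb F_2$-subspaces of a fixed subspace $V\subseteq U$. Suppose that every linear map $\chi:V\to\mathbb F_2$ satisfies $\Pr[\chi|_{W'}=0]\le\Pr[\chi|_W=0]$. Then*

$$\mathbb Ef(W')\le\mathbb Ef(W)+\mathbb E\operatorname{err}(a,a+w)+\mathbb E\operatorname{err}(a,a+w'),$$

*where $w$ and $w'$ are uniform in $W$ and $W'$, and $a$ is uniform in $V$ and independent of them.*

*Proof.* Put $\hat{\mathbf v}_\chi=\mathbb E_a(-1)^{\chi(a)}\mathbf v_a$. By Fourier inversion,

$$\mathbb E_a\langle\mathbf v_a,\mathbf v_{a+w}\rangle=\sum_\chi(-1)^{\chi(w)}\|\hat{\mathbf v}_\chi\|^2 .$$

Averaging over $w$ shows that $\mathbb Ef(W)$ is within $\mathbb E\operatorname{err}(a,a+w)$ of $\sum_\chi\Pr[\chi|_W=0]\,\|\hat{\mathbf v}_\chi\|^2$. The same holds for $W'$. Compare the two sums term by term. ∎

### 4.2. The construction

Let $\ell=\log k$ and $\Lambda=\log\ell$, and set

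$$h=\lceil\sqrt\ell\,\rceil,\qquad s=\lceil\Lambda^2\rceil,\qquad q=2hs,\qquad r=\lceil\Lambda\rceil+4,\qquad K=\lceil h^s/r\rceil .$$

Let $L$ be the least integer with $K^L>k$. For large $k$ we have $\log K=\Theta(s\Lambda)$, and so

$$L=O\big(\ell/(s\Lambda)\big),\qquad 1\le L\le\ell . \tag{5}$$

Let $\mathbb F$ be the field with $2^r\ge16\ell$ elements. For large $k$ it contains a set $Z$ of $q$ nonzero elements. Fix a $\lambda$-expander on $Z^s$ with $\lambda=1/(8r\ell)$. Its degree $\Delta$ satisfies $\log\Delta=O(\Lambda)$.

We build a rooted tree of depth $L$ in which each node $\nu$ carries a vector $u_\nu$. These vectors lie in an $\mathbb F$-space $U$, whose basis consists of the root vector $u_0$ and the *fresh* vectors introduced below. We also regard $U$ as a space over $\mathbb F_2$.

**Sharing** At a non-leaf node $\nu$, define a vector $w_\sigma$ for each word $\sigma$ over $Z$ of length at most $s$. The empty word receives $u_\nu$. For each word $\sigma$ shorter than $s$, introduce fresh vectors $g_{\sigma,1},\dots,g_{\sigma,h-1}$ and put

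$$w_{\sigma z}=w_\sigma+z\,g_{\sigma,1}+\dots+z^{h-1}g_{\sigma,h-1}\qquad(z\in Z). \tag{6}$$

Different nodes use different fresh vectors, and we suppress $\nu$ from the notation.

**Recombining** The node $\nu$ has one child for each choice of an expander walk $(\sigma_1,\dots,\sigma_r)$ on $Z^s$ and scalars $\xi_1,\dots,\xi_r\in\mathbb F$. That child carries the vector $\sum_j\xi_jw_{\sigma_j}$. Every non-leaf node thus has $B=q^s\Delta^{r-1}2^{r^2}$ children.

**Equations** Consider a non-leaf node and a tuple $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_r)$ of words of a common length $i\le s$. Let $V_{\boldsymbol\sigma}$ be the $\mathbb F$-span of the vectors $w_{\sigma_j}$ and, if $i<s$, of their fresh vectors $g_{\sigma_j,1},\dots,g_{\sigma_j,h-1}$. Its dimension over $\mathbb F$ is at most $rh$. The set $\mathcal E$ of equations consists of:

- the tests of all pairs in each space $V_{\boldsymbol\sigma}$;
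- a pin of $u_0$ to $1$;
- a pin to $0$ of every nonzero vector $\xi u_\nu$, where $\nu$ is a leaf and $\xi\in\mathbb F$.

We shall use the trace $\operatorname{Tr}:\mathbb F\to\mathbb F_2$. Every $\mathbb F_2$-linear functional $\chi$ on an $\mathbb F$-space equals $\operatorname{Tr}\circ\tilde\chi$ for a unique $\mathbb F$-linear functional $\tilde\chi$. It vanishes on an $\mathbb F$-subspace exactly when $\tilde\chi$ does.

### 4.3. Small sets of equations are consistent

**Lemma 7.** *Any $k$ equations of $\mathcal E$ have a common solution.*

*Proof.* We specify an $\mathbb F$-linear functional on $U$ by choosing its values on $u_0$ and on the fresh vectors.

First work within one node. Let $\sigma$ be a word of length $s-i$, and mark fewer than $h^i$ of its extensions of length $s$. We claim that, whatever the value of $w_\sigma$, the fresh values at $\sigma$ and its extensions can be chosen so that every marked word has value zero. For $i=0$ nothing is marked. For $i>0$, call $z\in Z$ *heavy* if $\sigma z$ has at least $h^{i-1}$ marked extensions. At most $h-1$ elements are heavy, and $0\notin Z$. So some polynomial of degree at most $h-1$ has the prescribed constant term and vanishes at every heavy $z$. Use its coefficients as the fresh values in (6). At and below the heavy extensions, set all fresh values to zero. At the others, apply induction.

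Next, let $\nu$ be a node at height $i$, and mark fewer than $K^i$ leaves below it. We claim that, whatever the value of $u_\nu$, the fresh values at and below $\nu$ can be chosen so that every marked leaf has value zero. Again the case $i=0$ is empty. For $i>0$, at most $K-1$ children have $K^{i-1}$ or more marked leaves. Their vectors involve at most $r(K-1)<h^s$ words. By the first claim, we can give all these words, and hence these children, the value zero. Set all fresh values at and below these children to zero, and apply induction to the other children.

Any $k$ equations meet at most $k<K^L$ pins to $0$. Mark one leaf responsible for each such pin. Choose $\tilde\chi$ vanishing on the marked leaves, with $\operatorname{Tr}\tilde\chi(u_0)=1$. Set $y_a=\operatorname{Tr}\tilde\chi(a)$, and set all auxiliary pin variables to zero. This satisfies every test, the pin of $u_0$, and the pins to $0$ that were met. ∎

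### 4.4. Every strategy has a large defect

A *charge* is an expected defect $\mathbb E\,\delta(e)$, where $e$ is a random equation of $\mathcal E$ whose distribution does not depend on the strategy. The draw may also produce no equation, which counts as defect zero. Each expected test error below is at most twice a charge.

**Lemma 8.** *There are $J=8+2L(s+r-1)$ charges whose sum is at least $1/8$ for every strategy.*

*Proof.* Let $\Phi_d$ be the average of $f(\mathbb Fu_\nu)$ over the nodes $\nu$ at depth $d$. We show that $\Phi_d$ starts near zero, ends near one, and grows slowly unless the charges are large.

*The two ends.* Apply Lemma 6 with $V=W'=\mathbb Fu_0$ and $W=\{0,u_0\}$. It bounds $\Phi_0$ by $(1+f(u_0))/2$ plus two expected test errors. By (4), $\Phi_0$ is at most four times a sum of five charges. Next apply (4) to a uniformly random multiple of a random leaf vector. This shows that $1-\Phi_L$ is at most four times a sum of three charges.

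*Following independent paths.* Fix a non-leaf node $\nu$, and let $\beta=1-1/(2s)$, so that $\beta^s\ge1/2$. For $0\le i\le s$, define a random subspace $W_i$ as follows. Draw $\sigma_1,\dots,\sigma_r$ independently and uniformly from $Z^i$. Keep each index $j$ independently with probability $\beta^{s-i}$. Let $W_i$ be the $\mathbb F$-span of the vectors $w_{\sigma_j}$ at the kept indices.

The space $W_0$ equals $\mathbb Fu_\nu$ unless no index is kept. Hence

$$\mathbb Ef(W_0)\le f(\mathbb Fu_\nu)+2^{1-r}. \tag{7}$$

For $i<s$, generate the words of $W_{i+1}$ by appending independent uniform letters $z_j$ to the words of $W_i$. Condition on $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_r)$. Both subspaces then lie in $V_{\boldsymbol\sigma}$. Let $\chi=\operatorname{Tr}\circ\tilde\chi$ be a functional on $V_{\boldsymbol\sigma}$, and let $r'$ be the number of indices $j$ with $\tilde\chi(w_{\sigma_j})\ne0$. Then

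$$\Pr[\chi|_{W_i}=0]=(1-\beta^{s-i})^{r'} .$$

For each of these indices, (6) shows that $z\mapsto\tilde\chi(w_{\sigma_jz})$ is a nonzero polynomial of degree less than $h$. It is nonzero at $z_j$ with probability at least $1-h/q=\beta$. The letters and the decisions to keep indices are independent, so

$$\Pr[\chi|_{W_{i+1}}=0]\le(1-\beta^{s-i-1}\cdot\beta)^{r'}=\Pr[\chi|_{W_i}=0].$$

Applying Lemma 6 and averaging over $\boldsymbol\sigma$ gives

$$\mathbb Ef(W_{i+1})\le\mathbb Ef(W_i)+\text{two expected test errors}. \tag{8}$$

*Passing to an expander walk.* For $1\le i\le r$, let $D_i$ be the following distribution. The words $\sigma_1,\dots,\sigma_i\in Z^s$ form a random walk with uniform start. The remaining words and the scalars $\xi_1,\dots,\xi_r\in\mathbb F$ are independent and uniform. Put

$$f_i=\mathbb E_{D_i}\,f\Big(\sum_j\xi_jw_{\sigma_j}\Big).$$

A uniformly random linear combination is uniform on the span, so $f_1=\mathbb Ef(W_s)$. Also, $f_r$ is the average of $f(u_{\nu'})$ over the children $\nu'$ of $\nu$.

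For $i<r$, split the sum as $a+b$, with $a=\sum_{j\le i}\xi_jw_{\sigma_j}$ and $b=\sum_{j>i}\xi_jw_{\sigma_j}$. Both vectors lie in $V_{\boldsymbol\sigma}$, so the pair $(a,b)$ is tested. Define

$$F(\sigma)=\mathbb E[\mathbf v_a\mid\sigma_i=\sigma],\qquad F'(\sigma)=\mathbb E[\mathbf v_b\mid\sigma_{i+1}=\sigma].$$

These functions are the same under $D_i$ and $D_{i+1}$, and their values have norm at most one. Under either distribution, $a$ and $b$ are independent given $(\sigma_i,\sigma_{i+1})$, and

$$\mathbb E\langle\mathbf v_a,\mathbf v_b\rangle=\mathbb E\langle F(\sigma_i),F'(\sigma_{i+1})\rangle .$$

The two words are independent under $D_i$ and form a step of the walk under $D_{i+1}$. By (3),

$$f_{i+1}\le f_i+\lambda+\mathbb E_{D_i}\operatorname{err}(a,b)+\mathbb E_{D_{i+1}}\operatorname{err}(a,b). \tag{9}$$

Multiplication by a nonzero scalar preserves the distribution of the vector of a random child. Therefore

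$$\mathbb E_{\nu'}f(\mathbb Fu_{\nu'})=2^{-r}+(1-2^{-r})f_r\le f_r+2^{1-r}. \tag{10}$$

*Summing up.* Combine (7)–(10) and average over the nodes at depth $d$. The increment $\Phi_{d+1}-\Phi_d$ is at most $2^{2-r}+r\lambda\le3/(8\ell)$, plus twice a sum of $2s+2(r-1)$ charges. Sum over the $L\le\ell$ depths and include the two ends. We obtain

$$1\le\tfrac38+4\cdot(\text{the sum of the }J\text{ charges}),$$

which proves the lemma. ∎

### 4.5. Size of the system

*Proof of Theorem 2.* Let $\mu(e)$ be the average probability of $e$ under the $J$ distributions of Lemma 8. Form a list with $\lceil|\mathcal E|\,\mu(e)\rceil$ copies of each $e\in\mathcal E$. Its length is $m\le2|\mathcal E|$, and $e$ fills at least a fraction $\mu(e)/2$ of it. The list therefore has gap $1/(16J)$. By (5) and $r\le s$, we have $J=O(\ell/\Lambda)$, as required. Any $k$ equations are consistent by Lemma 7.

It remains to bound $|\mathcal E|$. The tree has at most $2B^L$ nodes. Each contributes at most $(s+1)q^{sr}2^{2r^2h}$ tests and at most $2^r$ pins. The logarithm of this contribution is $O(\Lambda^4+\Lambda^2\sqrt\ell)=o(\ell/\Lambda)$.

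Next,

$$\log B=s\log h+s\log(2s)+O(\Lambda^2)\le\log K+O(s\log\Lambda).$$

Using $K^L\le Kk$ and (5), we get

$$L\log B\le\ell+\log K+O(Ls\log\Lambda)=\ell+O\big(\ell\log\Lambda/\Lambda\big).$$

Thus $\log m\le\ell\,(1+O(\log\Lambda/\Lambda))$. ∎

## 5. Classifying graphs with large independent sets

We now draw the consequences for kernel choice. Recall the Lovász ϑ kernel of Johansson et al. (2014). Take an optimal orthonormal representation $(\mathbf u_i)$ of $G$, in which non-adjacent nodes receive orthogonal unit vectors. The *Lovász value* of a node set $B$ is

$$\vartheta_B=\min_{\|\mathbf c\|=1}\ \max_{i\in B}\ \langle\mathbf c,\mathbf u_i\rangle^{-2}\le\vartheta(G).$$

With a linear base kernel, the feature vector $\varphi_G\in\mathbb R^n$ has as its $d$-th coordinate the average of $\vartheta_B$ over all sets of size $d$.

Fix $n$, $N$ and $R$. Let $\mathcal A$ be the class of $n$-node graphs with $\alpha=\vartheta=N$, and let $\mathcal B$ be the class of $n$-node graphs with $\vartheta\le N/R$.

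**Lemma 9.** *Let $R\ge4$. For every choice of optimal representations, the feature vectors of $\mathcal A\cup\mathcal B$ have norm at most $N\sqrt n$, and a hyperplane separates $\mathcal A$ from $\mathcal B$ with margin at least $N\sqrt n/8$.*

*Proof.* Every coordinate lies in $[0,N]$, which gives the norm bound. Let $G\in\mathcal A$ have an independent set $I$ of size $N$. The vectors of $B\cap I$ are orthonormal, so $\vartheta_B\ge|B\cap I|$ by Bessel's inequality. Hence $\varphi_G(d)\ge dN/n$. The projection of $\varphi_G$ on the unit vector $\mathbf 1/\sqrt n$ is thus at least $N\sqrt n/2$. For a graph in $\mathcal B$ it is at most $N\sqrt n/4$. ∎

**Corollary 1.** *There is a function $k(n)=n^{1-o(1)}$ such that, for all large $n$, some choice of $N$ and $R$ gives classes $\mathcal A,\mathcal B$ with the following properties.*

*(i) The linear Lovász ϑ kernel separates them with margin at least one eighth of the largest feature norm.*

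*(ii) On some distribution over $\mathcal A\cup\mathcal B$, every classifier has error exactly $1/2$ if it depends only on graphlet counts of size at most $k(n)$, the adjacency spectrum, the SVM-ϑ weights, and the features of the random walk, shortest-path and Weisfeiler–Lehman subtree kernels.*

*Proof.* Apply Theorem 1 with $R=4$, and put $N=\vartheta(G)$. Lemma 9 gives (i). The uniform distribution on $\{G,H\}$ gives (ii). ∎

### 5.1. A polynomial gap for linear classifiers

If we ask only that no hyperplane separate the classes, a short argument gives a nearly maximal ratio, at a smaller graphlet size. It rests on the one-in-a-box theorem of Minsky & Papert (1969). Consider $b$ disjoint groups of $4b^2$ bits, and the predicate that every group contains a one. Their theorem states that this predicate is not a threshold of any sum of functions that each depend on fewer than $b$ bits.

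**Theorem 3.** *For every $0<\varepsilon<1/2$ there is $\delta>0$ such that, for infinitely many $n$, some $N\ge n^{1-\varepsilon}$ has the following property. No hyperplane in the space of graphlet counts of size at most $n^\delta$ separates the $n$-node graphs with $\alpha=\vartheta=N$ from those that can be covered by at most $n^\varepsilon$ cliques.*

*Proof.* Let $d=\lceil1/\varepsilon\rceil$, let $p$ be a large prime, and put $b=\lfloor\sqrt p/2\rfloor$. Fix a set $Y$ of $4b^2$ elements of $\mathbb F_p$. Given bits $x_{i,z}$ for $i\le b$ and $z\in Y$, form the join of $b$ blocks. The nodes of each block are the $N=p^{d+1}$ polynomials of degree at most $d$ over $\mathbb F_p$. Two nodes of block $i$ are adjacent if they agree at some $z$ with $x_{i,z}=1$. The graph has $n=bN$ nodes, so $p\le n^\varepsilon$ and $N\ge n^{1-\varepsilon}$.

If all bits of some block are zero, that block has no edges, and $\alpha=\vartheta=N$. Otherwise, choose in each block a point whose bit is one, and group the nodes by their value there. This covers each block by $p$ cliques, and so covers the join by $p$ cliques.

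Distinct polynomials agree at no more than $d$ points, so each adjacency depends on at most $d$ bits. A linear function of the graphlet counts of size at most $k$ is therefore a sum of functions of at most $dk^2$ bits each. Take $\delta=1/(5(d+2))$. Since $n\le p^{d+2}$, any $k\le n^\delta$ satisfies $dk^2\le dp^{2/5}<b$ for large $p$. A separating hyperplane would contradict the one-in-a-box theorem. ∎

For large $n$, Lemma 9 applies to these two classes as well. Complementation only permutes graphlet counts. So the same counts also fail to separate linearly the graphs with a clique of size $n^{1-\varepsilon}$ from the graphs of chromatic number at most $n^\varepsilon$.

## 6. Conclusion

Approximating the Lovász number of every graph within a fixed factor requires subgraphs on $n^{1-o(1)}$ nodes, even with exact counts and unlimited computation. This gives a classification task that the Lovász ϑ kernel solves with constant relative margin, and on which the counting kernels of Section 2 do no better than chance. The SVM-ϑ kernel with minimum-norm weights fails on it too, so the semidefinite program cannot in general be replaced by that substitute.

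The results are worst-case and asymptotic, and two quantitative questions remain open. For equal decks of size $n^{1-\varepsilon}$, the largest ratio of Lovász numbers lies between $\Omega(\varepsilon\log\log n)$ and $O(n^\varepsilon)$, and we have not determined its order. We also do not know whether every constant ratio occurs with equal decks of size $\Omega(n)$.
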